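\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[lemma]{Example}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Var}{Var}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dualp}[1]{\left\langle #1 \right\rangle}

\begin{document}

\title{How Many Initializations Is a Block Relaxation Worth?\\
Sharp Bounds for Selector Training on Random Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Welper's block relaxation widens a layer of $\theta$ neurons to $r$ random guesses per neuron and trains selector weights that choose among them. It was left open whether gradient methods can thereby match the best of $r^\theta$ random initializations. We answer this question for frozen orthonormal guesses, Gaussian inputs and random labels in the large sample limit, with a general network $F$ behind the selectors. For fixed $F$ and $r \to \infty$, the best choice that can be found with $r^{o(1)}$ gradient evaluations and unlimited computation matches exactly $r^{\gamma(F)^2+o(1)}$ initializations. Here $\gamma(F)$ is an explicit maximum over the orderings of the neurons.

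If $F$ is symmetric in the neurons, the best of all choices does match $r^\theta$ initializations, but $\gamma(F)^2 = \theta$ only if $F$ is linear. If $F$ is a single neuron with equal weights and $r, \theta \to \infty$, the bound persists for $\theta r^{o(1)}$ evaluations. For a quadratic activation the relaxation is then worth $r^{(8/9+o(1))\theta}$ initializations.
\end{abstract}

\section{Introduction}

One explanation for the benefit of wide neural networks is that they try many initializations at once. Welper \cite{Welper2020} makes this idea concrete. Each of the $\theta$ neurons of a layer is replaced by $r$ random guesses, and a new linear layer of \emph{selectors} mixes the guesses of each neuron. The network grows by a factor of $r$ and contains $r^\theta$ versions of the original one. That paper asks if gradient descent or a similar method can turn this into the training error of the best of $r^\theta$ initializations. It gives a positive answer for an analogous compressed sensing problem \cite[Theorem 3.3]{Welper2020}, where the guesses are frozen and the selected blocks enter the measurements linearly. The recovery guarantee in the follow-up \cite{Welper2021} also concerns linear measurements.

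In this article, we keep the guesses frozen and determine how much of the exponent $\theta$ survives if the selected blocks pass through a nonlinear network $F$. Our test problem is the fitting of random labels, with orthonormal guesses and Gaussian inputs in the large sample limit. For fixed $F$ and $r^{o(1)}$ gradient evaluations, the attainable exponent is $\gamma(F)^2$, with
\[
  \gamma(F) = \max_{\text{orderings}} \; \sum_{l=1}^\theta \big\| \E[\partial_l F \mid \text{neurons before } l] \big\|_{L^2}
\]
for $F$ of mean zero and variance one. A greedy method attains it by fixing one neuron after another. Our main result is that no method does better, however it chooses its queries and whatever it computes from the answers. Among symmetric networks, only the linear ones realize the exponent $\theta$. For a product of the neurons the exponent is $1$, although the best of the $r^\theta$ choices is as good as hoped.

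Greedy thresholds are known for several related random optimization problems. On the discrete choices, our loss is the nonhierarchical random energy model of Bolthausen and Kistler \cite{BolthausenKistler2006}, who compute its free energy. For the hierarchical continuous random energy model, Addario-Berry and Maillard \cite{AddarioBerryMaillard2020} prove a sharp threshold for algorithms that query the nodes of a given tree. The integral in our Theorem \ref{th:ridge} has the form of their threshold. For large average submatrices and subtensors, the incremental greedy procedure of Gamarnik and Li \cite{GamarnikLi2018} reaches the fraction $2\sqrt{p}/(p+1)$ of the optimum, see also \cite{ErbaEtAl2025,HegadeKizildag2025}. Bhamidi, Gamarnik and Gong \cite{BhamidiGamarnikGong2025} show that this is optimal among online algorithms. For mean field spin glasses, Huang and Sellke \cite{HuangSellke2025} prove sharp bounds for Lipschitz algorithms.

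These lower bounds prescribe a hierarchy, an order in which the data are revealed, or a stability property. None of these is available here. A gradient at a mixture of guesses carries information on all of them, the next query may depend discontinuously on it, and the method may revise any choice at any time. We show that the queries nevertheless induce an ordering of the neurons, and that each neuron profits only from its interactions with the earlier ones. We know of no earlier sharp bound for this selection problem under unrestricted gradient queries.

The budget $r^{o(1)}$ cannot be raised to any fixed power of $r$ in general. We do not treat joint training of guesses and selectors, labels with a planted solution, or sharp constants for small $r$.

Section \ref{sec:problem} describes the selection problem and the admissible methods. Section \ref{sec:limits} states the results, evaluates them for several networks and gives the proofs. Standard Gaussian facts are collected in the appendix.

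\section{The Selection Problem}
\label{sec:problem}

\subsection{Block Relaxation}

For one data point, let $s^l_k$ be the output of guess $k=1,\dots,r$ for neuron $l=1,\dots,\theta$. We write $s = (s^1,\dots,s^\theta) \in \real^R$ with $R = r\theta$, and refer to $l$ as a \emph{block}. With selectors $z = (z^1,\dots,z^\theta) \in \real^R$, the enlarged network computes
\[
  F(h(z,s)), \qquad h(z,s) = \big( \dualp{z^1,s^1}, \dots, \dualp{z^\theta,s^\theta} \big).
\]
The $r^\theta$ selectors $\sigma = (e_{k_1},\dots,e_{k_\theta})$ are called \emph{combinations}. Each of them reduces the enlarged network to one of the original size.

We assume that $F \colon \real^\theta \to \real$ is locally Lipschitz and fix a Borel version of $\nabla F$ with at most polynomial growth. This includes ReLU networks of any depth. For a standard Gaussian argument, we normalize and abbreviate
\[
  \E F = 0, \qquad \E F^2 = 1, \qquad D := \E \|\nabla F\|^2 \ge 1.
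\]

Let $\cH$ be the $L^2$ space of the standard Gaussian measure on $\real^R$. Let $G$ be an isonormal process on $\cH$, that is, a centered Gaussian process with $\E[G(\Psi)G(\Psi')] = \dualp{\Psi,\Psi'}$. With $\Phi(z) := F(h(z,\cdot)) \in \cH$, the loss and its gradient are
\begin{equation}
  \ell(z) = G(\Phi(z)), \qquad
  \frac{\partial \ell}{\partial z^l_k}(z) = G\big( s^l_k \, \partial_l F(h(z,s)) \big).
  \label{eq:loss}
\end{equation}
This model arises in the following two situations.

\begin{example}
Let the guesses $x^l_k$ be orthonormal weight vectors, and let $s^l_k$ be their inner products with a standard Gaussian input. The selectors then mix the weights, as in the compressed sensing application of \cite{Welper2020}, and $F$ contains the activation and all later layers. Draw $m$ inputs with independent standard Gaussian labels $y_i$. By the central limit theorem, the correlation loss $-m^{-1/2} \sum_i y_i F(h(z,s_i))$ and its gradient converge to \eqref{eq:loss} in finite dimensional distributions as $m \to \infty$.
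\end{example}

\begin{example}
\label{example:finite}
Let the data consist of all $s \in \{-1,1\}^R$, viewed as outputs of threshold neurons, with independent standard Gaussian labels $y(s)$. Let $F$ be \emph{multi-affine}, i.e.\ affine in each variable. Every function of $\theta$ binary neurons has exactly one such extension. The loss $-2^{-R/2} \sum_s y(s) F(h(z,s))$ has exactly the law \eqref{eq:loss}, because square free monomials are orthonormal both on the cube and in $\cH$. If $|F|=1$ on the cube, it ranks the combinations in the same way as the square loss.
\end{example}

\subsection{Gradient Methods}

A \emph{method with $T$ evaluations} chooses points $z_1,\dots,z_T \in \real^R$ one after another and receives $\ell(z_t)$ and $\nabla \ell(z_t)$. It then returns a combination $\hat\sigma$, which we also denote by $z_{T+1}$. Each $z_t$ is an arbitrary measurable function of $F$, a random seed and the earlier answers. This covers full batch gradient descent with any step sizes, momentum, projections, penalties and final rounding.

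Only finitely many values of $G$ enter our statements. They are drawn successively from their conditional Gaussian distributions, so no path regularity of $G$ is needed.

\subsection{Comparison with Random Initializations}

The loss of a combination is standard Gaussian, and initializations with mutually orthogonal weights have independent losses. The best of $K$ such initializations, without further training, has loss $-(1+o(1))\sqrt{2\log K}$. We therefore say that a loss $-v$ is \emph{worth} $\exp(v^2/2)$ initializations.

We call $F$ \emph{symmetric} if it is invariant under a transitive group of permutations of its arguments. For such networks, the enlarged model does have the potential described in \cite{Welper2020}. Throughout, $C$ is an absolute constant.

\begin{lemma}
\label{lemma:best}
If $F$ is symmetric, then $\min_\sigma \ell(\sigma)$ has variance at most one and
\[
  -\sqrt{2\theta\log r} \le \E \min_\sigma \ell(\sigma) \le -\sqrt{2\theta\log r} + C\sqrt\theta.
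\]
\end{lemma}

The proof is in Appendix \ref{appendix:maxima}. Thus the best combination is worth $r^{(1+o(1))\theta}$ initializations, and it remains to see whether it can be found.

\section{Limits of Selector Training}
\label{sec:limits}

\subsection{Main Results}

Expand $F = \sum_{p} \hat F(p) \prod_l H_{p_l}(h_l)$ in orthonormal Hermite polynomials, with multi-indices $p$. For a set $B$ of blocks and $l \notin B$, define
\begin{equation}
  w(l,B) := \E\Big[ \big(\E[\partial_l F \mid h_B]\big)^2 \Big]
  = \sum_{\substack{p_l = 1 \\ \supp p \subset B \cup \{l\}}} \hat F(p)^2 .
  \label{eq:w}
\end{equation}
For an ordering of the blocks, let $B_l$ be the set of predecessors of $l$. We set
\[
  \gamma(F) := \max_{\text{orderings}} \; \sum_{l=1}^\theta \sqrt{w(l,B_l)} .
\]
Each $p$ contributes to at most one of the numbers $w(l,B_l)$. Hence $\sum_l w(l,B_l) \le 1$ and $\gamma(F)^2 \le \theta$.

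\begin{theorem}
\label{th:main}
Let the loss be given by \eqref{eq:loss}, and let $r \ge 3$ and $T \ge 1$.
\begin{enumerate}
  \item For every method with $T$ evaluations and every $0<\delta<1$, with probability at least $1-3\delta$ we have
  \[
    \ell(\hat\sigma) \ge -\gamma(F)\sqrt{2\log r} - 5\sqrt{\Delta},
  \]
  where
  \[
    \Delta := \theta \log\big(4(T+1)^2 D \log r\big) + \log(1/\delta).
  \]
  This remains true if the output may contain signs, $\hat\sigma^l = \pm e_{k_l}$.
  \item If $M := \lceil D\log r\rceil \le r/2$, there is a method with $\theta M$ evaluations for which
  \[
    \E\,\ell(\hat\sigma) \le -\gamma(F)\sqrt{2\log r} + C\sqrt\theta,
    \qquad \Var \ell(\hat\sigma) \le 2.
  \]
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec:proof-main}. For fixed $F$ and $r \to \infty$, the two parts match. With $r^{o(1)}$ evaluations, the relaxation is worth $r^{\gamma(F)^2+o(1)}$ initializations and no more. If $F$ varies and $\theta D = r^{o(1)}$, the same holds with $o(\theta)$ in place of $o(1)$ in the last exponent.

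In the setting of Example \ref{example:finite}, it does not help to keep a mixture as the output.

\begin{corollary}
Let $F$ be multi-affine. If a method with $T$ evaluations returns selectors $\hat z$ with $\|\hat z^l\|_1 \le 1$ for all $l$, then
\[
  \E\,\ell(\hat z) \ge -\gamma(F)\sqrt{2\log r} - C\sqrt{\theta \log\big(4(T+1)^2 D\log r\big)}.
\]
\end{corollary}

\begin{proof}
Round each $\hat z^l$ independently to a random $\hat\sigma^l \in \{\pm e_k\}$ with mean $\hat z^l$. Since $\ell$ is affine in each block, this preserves the expected loss. Now integrate the tail bound of Theorem \ref{th:main}.
\end{proof}

The budget $r^{o(1)}$ does not grow with the width of the layer. If $F$ is a single neuron, it can be multiplied by $\theta$, and $r$ may grow arbitrarily slowly.

\begin{theorem}
\label{th:ridge}
Fix a function $\psi \colon \real \to \real$ that satisfies our assumptions on $F$ for $\theta = 1$. Define
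\[
  F(h) = \psi\Big(\frac{1}{\sqrt\theta}\sum_{l} h_l\Big), \quad
  \xi(q) = \sum_{p\ge1} \hat\psi(p)^2 q^p, \quad
  \alpha = \Big(\int_0^1 \sqrt{\xi'(q)}\,dq\Big)^2 .
\]
Let $r,\theta \to \infty$ at arbitrary relative rates. Then the following hold with probability tending to one.
\begin{enumerate}
  \item Every method with $T \le \theta r^{o(1)}$ evaluations has
  \[
    \ell(\hat\sigma) \ge -(1+o(1))\sqrt{2\alpha\theta\log r}.
  \]
  \item There is a method with $\theta\lceil \xi'(1)\log r\rceil$ evaluations that attains this value.
\end{enumerate}
\end{theorem}

This is proven in Section \ref{sec:proof-ridge}. By the Cauchy--Schwarz inequality $\alpha \le 1$, with equality only for linear $\psi$.

\subsection{Attainable Exponents}

Let us first ask when the full exponent $\gamma(F)^2 = \theta$ is possible. This requires an ordering with $w(l,B_l) = 1/\theta$ for all $l$. In particular, the linear coefficient of the first block has square $1/\theta$. If $F$ is symmetric, all $\theta$ linear coefficients agree, and they exhaust $\E F^2 = 1$. Thus \emph{a symmetric network realizes the exponent $\theta$ if and only if it is linear}.

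The next table lists some values obtained from \eqref{eq:w}. All networks except the last are symmetric, so their best combination has exponent $\theta$. The last row shows that a nonlinear network can be fully accessible if its interactions form a chain.

\begin{center}
\begin{tabular}{ll}
  $F$ & $\gamma(F)^2$ \\ \hline
  $\theta^{-1/2}(h_1+\dots+h_\theta)$ & $\theta$ \\
  majority of three, $\tfrac12(h_1+h_2+h_3-h_1h_2h_3)$ & $\tfrac32+\sqrt2$ \\
  $(2/\theta)^{1/2}(h_1h_2+h_3h_4+\dots+h_{\theta-1}h_\theta)$, $\theta$ even & $\theta/2$ \\
  $h_1h_2\cdots h_\theta$ & $1$ \\
  $\theta^{-1/2}(h_1+h_1h_2+h_2h_3+\dots+h_{\theta-1}h_\theta)$ & $\theta$
\end{tabular}
\end{center}

In Theorem \ref{th:ridge}, the activation $\psi = H_p$ gives $\alpha = 4p/(p+1)^2$. This is $8/9$ for $p=2$ and tends to zero with the degree. It is the square of the ratio in \cite{BhamidiGamarnikGong2025}. A centered and normalized ReLU has $\xi'(q) = (\pi-\arccos q)/(\pi-1)$, so that $\alpha \approx 0.99$.

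Finally, the budget for general $F$ is the right one. For the third network of the table, the loss of a combination is $(2/\theta)^{1/2}$ times a sum of entries of $\theta/2$ independent Gaussian $r\times r$ matrices. The gradient at $z = (e_t,\dots,e_t)$ reveals row $t$ of each matrix. For fixed $0<\tau\le1$, we can thus read $\lceil r^\tau \rceil$ rows and select the smallest entry seen in each matrix. The result is worth $r^{(1+\tau+o(1))\theta/2}$ initializations, which exceeds $r^{\gamma(F)^2}$.

\subsection{Proof of Theorem \ref{th:main}}
\label{sec:proof-main}

A union bound over all combinations charges the full entropy $\theta\log r$ against the full variance and gives only $\sqrt{2\theta\log r}$. To improve it, we name a guess by the place at which the method first came close to it. Such a name is short, but it can be used only for the part of $G$ that is still unexplored at that time.

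\subsubsection{Notations and Setup}

Let $\cF_t$ be generated by the seed and the first $t$ answers, so that $z_t$ is $\cF_{t-1}$-measurable. For a subspace $V \subset \real^R$ with orthogonal projector $P$, let $W(V) \subset \cH$ be the closed space of functions that are affine in $(I-P)s$, with coefficients depending on $Ps$.

In this section we use
\[
  V^l_t := \spn\{z^l_1,\dots,z^l_t\}, \qquad V_t := \bigoplus_l V^l_t, \qquad W_t := W(V_t),
\]
and write $P^l_t$ for the projector onto $V^l_t$, with $P^l_0=0$. The spaces $W_t$ increase and are $\cF_{t-1}$-measurable. By \eqref{eq:loss}, the answers in round $t$ are values of $G$ at elements of $W_t$. These three properties are all that Lemma \ref{lemma:predictable} below requires.

For $v = (v^1,\dots,v^\theta)$ we set $\Phi_p(v) := \prod_l H_{p_l}[v^l]$, where $H_j[v^l]$ is the Wick power of $\dualp{v^l,s^l}$ from Appendix \ref{appendix:hermite}. Then
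\begin{equation}
  \dualp{\Phi_p(v),\Phi_{p'}(v')} = \delta_{pp'} \prod_l \dualp{v^l,v'^l}^{p_l},
  \qquad
  \Phi(\sigma) = \sum_p \hat F(p)\Phi_p(\sigma)
  \label{eq:phi-p}
\end{equation}
for every signed combination $\sigma$. Moreover,
\begin{equation}
  \sum_{l:\, v^l \perp V^l_t} p_l \ge 2 \quad\Longrightarrow\quad \Phi_p(v) \perp W_t.
  \label{eq:invisible}
\end{equation}
Indeed, split each $v^l$ into its components in $V^l_t$ and $(V^l_t)^\perp$ and apply the addition formula \eqref{eq:addition}. Every resulting term has Hermite degree at least two in the variables orthogonal to $V_t$.

\subsubsection{Concentration Estimates}

We call an $\cF_T$-measurable random vector $\Psi \in \cH$ \emph{predictable} if its projection onto $W_t$ is $\cF_{t-1}$-measurable for $t=1,\dots,T$. Deterministic vectors are predictable. So is every vector that, for some fixed $1 \le t \le T+1$, is $\cF_{t-1}$-measurable and orthogonal to $W_{t-1}$. Predictability is preserved by convergent linear combinations with deterministic coefficients.

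The next lemma rests on the Gaussian conditioning argument that is customary in query lower bounds, see e.g.\ \cite{SimchowitzElAlaouiRecht2018}.

\begin{lemma}
\label{lemma:predictable}
If $\Psi$ is predictable, then $\E \exp(-G(\Psi)-\|\Psi\|^2/2) = 1$. In particular, for all $\nu,\mu>0$,
\begin{equation}
  P\big( -G(\Psi) > \nu\sqrt{2\mu} \ \text{ and } \ \|\Psi\|\le\nu \big) \le e^{-\mu}.
  \label{eq:tail}
\end{equation}
\end{lemma}

\begin{proof}
Let $U_t \subset W_t$ be the finite dimensional span of the vectors at which $G$ is evaluated in the first $t$ rounds, with $U_0=\{0\}$. Given $\cF_t$, the restriction of $G$ to $U_t^\perp$ is isonormal. This follows by induction, because the vectors of each round are determined by earlier answers.

Let $Q_t$ project onto $U_t \cap U_{t-1}^\perp$ for $t \le T$, and let $Q_{T+1}$ project onto $U_T^\perp$. Each $Q_t\Psi$ is $\cF_{t-1}$-measurable. Given $\cF_{t-1}$, the variable $G(Q_t\Psi)$ is therefore centered Gaussian with variance $\|Q_t\Psi\|^2$. It is $\cF_t$-measurable for $t\le T$. Successive conditioning proves the identity. Markov's inequality for the vector $\sqrt{2\mu}\,\Psi/\nu$ gives \eqref{eq:tail}.
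\end{proof}

\subsubsection{The Lower Bound}

Set $\epsilon := 1/(D\log r) < 1$. We say that guess $k$ of block $l$ is \emph{nominated} in the first round $t \le T+1$ with $\|P^l_te_k\|^2>\epsilon$. Since $P^l_{T+1}$ has trace at most $T+1$, each block has at most $(T+1)/\epsilon$ nominated guesses. We list them by round and break ties by index. All guesses of the output are nominated, at the latest in round $T+1$.

An \emph{address} $a$ prescribes for each block a round $t_l\le T+1$, a list position $j_l \le (T+1)/\epsilon$ and a sign $\varsigma_l$. The set $\mathcal A$ of addresses is deterministic and satisfies
\begin{equation}
  2^\theta |\mathcal A|\, e^{-\Delta} \le \delta .
  \label{eq:count}
\end{equation}
If position $j_l$ of list $l$ is filled in round $t_l$, say by guess $k$, we define
\[
  v^l_a := \varsigma_l (I-P^l_{t_l-1})e_k .
\]
Otherwise we set $v^l_a := 0$. In both cases $v^l_a$ is $\cF_{t_l-1}$-measurable, orthogonal to $V^l_{t_l-1}$ and of norm at most one.

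Fix $a$ and order the blocks by $t_l$, with ties broken by index. Let $w_l := w(l,B_l)$ for this ordering. For $p\ne0$, let $l(p)$ be the last block in $\supp p$. Let $t(p)$ be the round $t_j$ of the second last block $j$ in $\supp p$, or $t(p)=1$ if there is none. We define
\begin{align*}
  \Psi_{a,0} &:= \sum_{p:\ p_{l(p)}\ge2} \hat F(p)\,\Phi_p(v_a), \\
  \Psi_{a,l}(k) &:= \sum_{p:\ l(p)=l,\ p_l=1} \hat F(p)\,\Phi_p(v_{a,p,k}),
\end{align*}
where $v_{a,p,k}$ is $v_a$ with block $l$ replaced by $\varsigma_l(I-P^l_{t(p)-1})e_k$. Note that $k$ is a free index here and is not read from the address.

\begin{lemma}
\label{lemma:split}
For fixed $a$ and $\sigma = (\varsigma_l e_{k_l})_l$, the vectors $\Psi_{a,0}$, $\Psi_{a,l}(k_l)$ and
\[
  E_{a,\sigma} := \Phi(\sigma) - \Psi_{a,0} - \sum_{l}\Psi_{a,l}(k_l)
\]
are predictable. The $\Psi_{a,l}(k_l)$ are mutually orthogonal, and
\[
  \|\Psi_{a,0}\|\le1, \qquad \|\Psi_{a,l}(k_l)\|^2\le w_l .
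\]
If $a$ records the actual rounds and list positions of the guesses $k_l$, then $\|E_{a,\sigma}\|^2\le 1/\log r$.
\end{lemma}

\begin{proof}
A summand of $\Psi_{a,0}$ is $\cF_{t-1}$-measurable for $t=t_{l(p)}$. It is orthogonal to $W_{t-1}$ by \eqref{eq:invisible}, because $p_{l(p)}\ge2$.

A summand of $\Psi_{a,l}(k)$ is deterministic if $\supp p=\{l\}$. Otherwise it is $\cF_{t-1}$-measurable for $t=t(p)$. Its last and second last blocks are both orthogonal to $V_{t-1}$, so \eqref{eq:invisible} applies again. This proves predictability. Orthogonality and the norm bounds follow from \eqref{eq:phi-p} and \eqref{eq:w}.

For the last claim, each vector substituted for a block $\sigma^l$ has the form $v^l=(I-P^l_t)\sigma^l$ with $t<t_l$. Hence $\dualp{v^l,\sigma^l}=\|v^l\|^2\ge1-\epsilon$. With $|p| = \sum_l p_l$, equation \eqref{eq:phi-p} yields
\[
  \|\Phi_p(\sigma)-\Phi_p(v)\|^2 = 1-\prod_l\|v^l\|^{2p_l} \le \epsilon|p| .
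\]
The claim follows from $\sum_p |p|\hat F(p)^2=D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}, first part]
We bound the three contributions separately.

By \eqref{eq:tail} and \eqref{eq:count}, outside an event of probability $\delta$, all addresses satisfy
\begin{equation}
  -G(\Psi_{a,0})\le\sqrt{2\Delta}.
  \label{eq:part0}
\end{equation}

Next we apply \eqref{eq:tail} with $\mu=\theta\log r+\Delta$ to the $r^\theta|\mathcal A|$ error vectors. Outside an event of probability $\delta$, all of them with $\|E_{a,\sigma}\|^2\le1/\log r$ satisfy
\begin{equation}
  -G(E_{a,\sigma})\le\sqrt{2\theta+2\Delta/\log r}\le2\sqrt\Delta .
  \label{eq:part-error}
\end{equation}

For the main term, let $\lambda:=\sqrt{2\Delta}$, and let $\lambda_l:=\lambda+\sqrt{2\log r/w_l}$ whenever $w_l>0$. Fix an address, a set $B$ of blocks with $w_l>0$, and indices $(k_l)_{l\in B}$. The vector $\sum_{l\in B}\lambda_l\Psi_{a,l}(k_l)$ is predictable and has squared norm at most $\sum_{l \in B}\lambda_l^2w_l$. By Lemma \ref{lemma:predictable} and Markov's inequality,
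\begin{equation}
  -\sum_{l\in B}\lambda_lG(\Psi_{a,l}(k_l)) \le \sum_{l\in B}\Big(\frac{\lambda_l^2w_l}{2}+\log r\Big)+\Delta
  \label{eq:tilt}
\end{equation}
fails with probability at most $r^{-|B|}e^{-\Delta}$. By \eqref{eq:count}, it holds for all choices simultaneously outside an event of probability $\delta$.

Now let $a$ be the address of the output, let $k_l$ be its indices, and set
\[
  d_l:=-G(\Psi_{a,l}(k_l))-\sqrt{2w_l\log r}, \qquad B:=\{l: d_l>0\}.
\]
Blocks with $w_l=0$ have $d_l=0$ and are not in $B$. For the others,
\[
  \frac{\lambda_l^2w_l}{2}+\log r=\lambda_l\sqrt{2w_l\log r}+\frac{\lambda^2w_l}{2}.
\]
Therefore \eqref{eq:tilt} and $\sum_l w_l\le1$ imply
\[
  \lambda\sum_{l\in B}d_l\le\sum_{l\in B}\lambda_ld_l\le\frac{\lambda^2}{2}+\Delta=2\Delta .
\]
It follows that $-\sum_lG(\Psi_{a,l}(k_l))\le\gamma(F)\sqrt{2\log r}+\sqrt{2\Delta}$. We add \eqref{eq:part0} and \eqref{eq:part-error} and use $2+2\sqrt2<5$.
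\end{proof}

\subsubsection{A Matching Method}

The method is a gradient version of the greedy procedure in \cite{GamarnikLi2018}. Relabel the blocks so that $1,\dots,\theta$ is an optimal ordering, and let $w_l=w(l,B_l)$. In each block, the first $r':=r-M$ guesses are \emph{candidates} and the last $M$ are \emph{probes}. Given $k_1,\dots,k_{l-1}$, we evaluate the gradient at the $M$ combinations
\[
  \sigma_i=(e_{k_1},\dots,e_{k_{l-1}},e_{r'+i},\dots,e_{r'+i}), \qquad i=1,\dots,M .
\]
We then choose the candidate $k_l$ with the smallest averaged derivative
\[
  Y_{lk}:=\frac1M\sum_{i}\frac{\partial\ell}{\partial z^l_k}(\sigma_i)=G(s^l_k\,\bar g_l),
  \qquad \bar g_l:=\frac1M\sum_i\partial_lF(h(\sigma_i,s)).
\]

\begin{proof}[Proof of Theorem \ref{th:main}, second part]
Let $g_l$ be $\E[\partial_lF\mid h_{B_l}]$ evaluated at $s^1_{k_1},\dots,s^{l-1}_{k_{l-1}}$, and let $D_l:=\E(\partial_lF)^2$. As functions of $s$, the $M$ terms of $\bar g_l$ are conditionally independent given these variables, and they have conditional mean $g_l$. Hence
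\[
  \beta_l^2:=\|\bar g_l\|^2=w_l+(D_l-w_l)/M
\]
is deterministic. Blocks with $\beta_l=0$ have $w_l=0$ and are omitted from the sums below.

For a candidate $k$, the variable $s^l_k$ occurs neither in $\bar g_l$ nor in the vectors $s^j_{k'}\bar g_j$ of earlier stages. Thus all vectors $s^l_k\bar g_l$ with $k\le r'$ are mutually orthogonal. Given the earlier $Y_{jk'}$, the $Y_{lk}$ are therefore independent $N(0,\beta_l^2)$ variables. Consequently, the $Z_l:=-Y_{lk_l}/\beta_l$ are independent maxima of $r'$ standard Gaussians.

The vector $\Phi(\hat\sigma)$ is orthogonal to $s^l_k\bar g_l$ for $k\ne k_l$. By Gaussian integration by parts and conditional independence,
\[
  \dualp{\Phi(\hat\sigma),s^l_{k_l}\bar g_l}=\|g_l\|^2=w_l .
\]
Given all $Y_{lk}$, the loss $\ell(\hat\sigma)$ is thus Gaussian with mean $-\sum_l(w_l/\beta_l)Z_l$ and variance at most one. Since $\Var Z_l\le1$ and $\sum_lw_l^2/\beta_l^2\le1$, we obtain $\Var\ell(\hat\sigma)\le2$.

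Finally, $w_l/\beta_l\ge2\sqrt{w_l}-\beta_l\ge\sqrt{w_l}-\sqrt{D_l/M}$, so that
\[
  \sum_l\frac{w_l}{\beta_l}\ge\gamma(F)-\sqrt{\frac{\theta D}{M}}\ge\gamma(F)-\sqrt{\frac{\theta}{\log r}} .
\]
We have $\E Z_l\ge 0$ and $\sqrt{2\log r}-C\le\E Z_l\le\sqrt{2\log r}$. Together with $\gamma(F)\le\sqrt\theta$, this gives the bound for the mean.
\end{proof}

\subsection{Proof of Theorem \ref{th:ridge}}
\label{sec:proof-ridge}

Here $D=\xi'(1)$ and $w(l,B)=\xi'(|B|/\theta)/\theta$, so that $\gamma(F)^2/\theta\to\alpha$. The second part therefore follows from Theorem \ref{th:main} and Chebyshev's inequality.

For the first part, each query now explores one direction in total instead of one per block. We redefine
\[
  V_t:=\spn\{z_1,\dots,z_t\}, \qquad W_t:=W(V_t),
\]
with projectors $P_t$ onto $V_t$. Since $\Phi(z)=\psi(\dualp{z,s}/\sqrt\theta)$, the answers in round $t$ are still values of $G$ on $W_t$, and Lemma \ref{lemma:predictable} remains valid.

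Let $u_1,\dots,u_{T+1}$ be the Gram--Schmidt vectors of $z_1,\dots,z_{T+1}$, with $u_t=0$ if $V_t=V_{t-1}$. We identify a combination $\sigma$ with its support in $\{1,\dots,R\}$ and call subsets of it \emph{partial combinations}. We abbreviate
\[
  \bar\sigma:=\sigma/\sqrt\theta, \qquad c(\sigma):=(\dualp{u_t,\bar\sigma})_{t\le T+1}, \qquad \Lambda:=\theta\log r .
\]

\subsubsection{Predictable Covers}

A random sequence $c$ is called \emph{admissible} if $\|c\|\le1$, each $c_t$ is $\cF_{t-1}$-measurable, and $c_t=0$ whenever $u_t=0$.

\begin{lemma}
\label{lemma:cover}
There are a deterministic $\eta=o(1)$ and a family $\mathcal C$ of admissible sequences, indexed by a deterministic set of size $e^{o(\Lambda)}$, such that every $c(\sigma)$ is within distance $\eta$ of a member of $\mathcal C$.
\end{lemma}

\begin{proof}
Let $\rho:=1/\log r$. Nominate a coordinate $i \le R$ in the first round $t_i$ with $\|P_te_i\|^2>\rho^2$, and set $t_i=\infty$ if there is none. At most $(T+1)/\rho^2$ coordinates are nominated, and we list them as before. The sequences $b_i:=(u_t(i)1_{t<t_i})_t$ satisfy $\|b_i\|\le\rho$, and
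\[
  \sqrt\theta\,c_t(\sigma)=\sum_{i\in\sigma,\ t_i\le t}u_t(i)+\sum_{i\in\sigma}b_i(t).
\]
The first sum is determined by the past and by the set of list positions that $\sigma$ occupies. The number of possible sets of positions is at most
\[
  \Big(e+\frac{e(T+1)}{\rho^2\theta}\Big)^\theta=e^{o(\Lambda)}.
\]

We compress the second sum by Maurey's sampling argument \cite{Pisier1981}. Let $K$ contain each $i\in\sigma$ independently with probability $\rho$. Then $\E|K|=\rho\theta$ and
\[
  \E\Big\|\sum_{i\in\sigma}b_i-\frac1\rho\sum_{i\in K}b_i\Big\|^2\le\rho\theta .
\]
By Markov's inequality, some $K$ satisfies both bounds without the expectations, up to a factor of three. There are at most $2^\theta r^{3\rho\theta}=(2e^3)^\theta$ partial combinations of size at most $3\rho\theta$.

Each pair of a set of positions and a set $K$ thus defines a sequence $\tilde c$ whose entries $\tilde c_t$ are $\cF_{t-1}$-measurable and vanish if $u_t=0$. One of these sequences is within $\eta_0:=\sqrt{3\rho}$ of $c(\sigma)$. To make $\tilde c$ admissible, keep its signs and shrink its entries so that the partial sums of squares become $\min\{1,\sum_{t'\le t}\tilde c_{t'}^2\}$. The squared norm of this change is at most $\max\{0,\|\tilde c\|^2-1\}$. For the approximating sequence this is at most $2\eta_0+\eta_0^2$.
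\end{proof}

\subsubsection{Decomposition of the Loss}

For $\|v\|\le1$, we use the Wick powers of $\dualp{v,s}$ to define
\[
  \Gamma(v):=\sum_{p\ge1}\hat\psi(p)H_p[v], \qquad
  \Theta(v):=\sum_{p\ge1}\sqrt p\,\hat\psi(p)H_{p-1}[v].
\]
Then $\Phi(\sigma)=\Gamma(\bar\sigma)$ and $\dualp{\Theta(v),\Theta(v')}=\xi'(\dualp{v,v'})$. If $\|v-v'\|\le\eta$, then both $\|\Gamma(v)-\Gamma(v')\|$ and $\|\Theta(v)-\Theta(v')\|$ are bounded by
\[
  \omega:=\Big(\sum_pp\,\hat\psi(p)^2\min\{4,p^2\eta^2\}\Big)^{1/2}.
\]
By dominated convergence, $\omega=o(1)$.

For a sequence $c$ with $\|c\|\le1$ that vanishes where $u_t=0$, set $v_t:=\sum_{t'\le t}c_{t'}u_{t'}$ and $q_t:=\|v_t\|^2$. Let $\zeta_t:=\dualp{u_t,s}$. For $y\in\real^R$ and $t\ge1$, define
\begin{align*}
  N_t(c)&:=\Gamma(v_t)-\Gamma(v_{t-1})-c_t\zeta_t\Theta(v_{t-1}),\\
  L_t(c)y&:=\big(\Theta(v_t)-\Theta(v_{t-1})\big)\dualp{(I-P_t)y,s}.
\end{align*}
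We also set $L_0(c)y:=\hat\psi(1)\dualp{y,s}$ and write $N(c)$ and $L(c)$ for the sums over $t \le T+1$. Summation by parts gives $L(c)v_{T+1}=\sum_tc_t\zeta_t\Theta(v_{t-1})$. Since the output lies in $V_{T+1}$, this implies
\begin{equation}
  \Phi(\hat\sigma)=N(c(\hat\sigma))+L(c(\hat\sigma))\,\hat\sigma/\sqrt\theta.
  \label{eq:decomposition}
\end{equation}

The addition formula \eqref{eq:addition} has the following consequences.
\begin{enumerate}
  \item $N(c)$ is the orthogonal projection of $\Gamma(v_{T+1})$ onto the span of the Hermite monomials in $\zeta_1,\zeta_2,\dots$ whose last variable has degree at least two. In particular, $\|N(c)\|\le1$.
  \item For $t\ge1$, both $N_t(c)$ and $L_t(c)y$ lie in $W_t$ and are orthogonal to $W_{t-1}$. They are therefore predictable for admissible $c$ and $\cF_{t-1}$-measurable $y$, also after multiplication by the indicator of an event in $\cF_{t-1}$.
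  \item The $\Theta(v_t)$ form a martingale with respect to the $\zeta_t$. Hence, for $t\ge1$,
  \[
    \|L_t(c)y\|^2\le\big(\xi'(q_t)-\xi'(q_{t-1})\big)\|y\|^2,
  \]
  while $\|L_0(c)y\|^2=\xi'(0)\|y\|^2$. For the same reason, $\|c-c'\|\le\eta$ implies $\|(L(c)-L(c'))y\|\le\omega\|y\|$.
\end{enumerate}
For fixed $c\in\mathcal C$ and $\sigma$, the error
\[
  E_{c,\sigma}:=\Phi(\sigma)-N(c)-L(c)\bar\sigma
\]
is thus predictable. By \eqref{eq:decomposition}, its norm is at most $2\omega$ if $\sigma=\hat\sigma$ and $\|c-c(\hat\sigma)\|\le\eta$.

\subsubsection{Selection Times}

Fix an integer $J\ge4$. For $c\in\mathcal C$ and $j=1,\dots,J$, let $\tau_j$ be the first round with $q_t>j/J$, or $\tau_j=\infty$ if there is none. In particular, $\tau_J=\infty$. We split $L(c)=L^{<j}+L^{\ge j}$ into the terms with $t<\tau_j$ and those with $t\ge\tau_j$. These satisfy
\[
  \|L^{<j}y\|^2\le\xi'(j/J)\|y\|^2, \qquad \|L^{\ge j}y\|^2\le\xi'(1)\|y\|^2 .
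\]
Furthermore, define
\[
  S_j:=\big\{i: |v_{\tau_j}(i)|\ge1/(J\sqrt\theta)\big\},
\]
with $S_j=\emptyset$ if $\tau_j=\infty$. Then $|S_j|\le J^2\theta$. On the event $\{\tau_j\le t\}$, which belongs to $\cF_{t-1}$, the set $S_j$ is determined by $\cF_{t-1}$.

For a set $K$ of coordinates, let $y_K:=\theta^{-1/2}\sum_{i\in K}e_i$. The vector $L^{<j}y_K$ is predictable for deterministic $K$. The vector $L^{\ge j}y_K$ is predictable if $K$ is specified by a deterministic set of positions within $S_j$.

\begin{proof}[Proof of Theorem \ref{th:ridge}, first part]
Let $\Delta:=\log|\mathcal C|+J^2\theta+\sqrt\Lambda=o(\Lambda)$. By \eqref{eq:tail} and a union bound, with probability at least $1-(2J+2)e^{-\sqrt\Lambda}$ the following hold for all $c\in\mathcal C$ and all $j$:
\begin{align*}
  -G(N(c))&\le\sqrt{2\Delta},\\
  -G(E_{c,\sigma})&\le2\omega\sqrt{2(\Lambda+\Delta)} && \text{if }\|E_{c,\sigma}\|\le2\omega,\\
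  -G(L^{\ge j}y_K)&\le\sqrt{2\xi'(1)\Delta} && \text{if }K\subset S_j,\ |K|\le\theta,\\
  -G(L^{<j}y_K)&\le\sqrt{2\xi'(j/J)\,\beta(\beta\Lambda+\Delta)} && \text{if }|K|=\beta\theta.
\end{align*}
In the third line there are at most $2^{J^2\theta}$ sets of positions. In the last line $K$ ranges over the partial combinations, of which there are $r^{|B|}$ on each of the $2^\theta$ sets $B$ of blocks.

Let $\sigma$ be the output and choose $c\in\mathcal C$ within $\eta$ of $c(\sigma)$. We may assume $2\eta<1/J$. Put each $i\in\sigma$ into $K_j$ for the first $j<J$ with $i\in S_j$, and into $K_J$ if there is none. Set $\beta_j:=|K_j|/\theta$ and $m_j:=\beta_1+\dots+\beta_j$. Since $\bar\sigma=\sum_jy_{K_j}$ and $L^{\ge J}=0$, the four bounds give
\begin{equation}
  -\ell(\sigma)\le\sqrt{2\Lambda}\,\Big(\sum_{j=1}^J\beta_j\sqrt{\xi'(j/J)}+o(1)\Big).
  \label{eq:riemann}
\end{equation}

It remains to show that the selection cannot be postponed to large $j$. Let $j<J$. Since $q_{T+1}\ge(1-\eta)^2>1-1/J$, the round $\tau_j$ is finite. The vector $v:=v_{\tau_j}$ satisfies $\|v\|^2>j/J$ and
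\[
  \|v\|^2-\eta\le\dualp{v,\bar\sigma}\le\|v\|\sqrt{m_j}+\frac1J\le\frac{\|v\|^2+m_j}{2}+\frac1J .
\]
The first inequality uses $\|c-c(\sigma)\|\le\eta$. The second treats the coordinates of $\sigma$ inside and outside of $S_j$ separately. We conclude that $m_j\ge(j-3)/J$, which also holds for $m_0:=0$.

Consequently, $j/J\le q+4/J$ for all $q\in(m_{j-1},m_j]$ and $j=1,\dots,J$. Since $\xi'$ is nondecreasing, the sum in \eqref{eq:riemann} is at most
\[
  \int_0^1\sqrt{\xi'(\min\{q+4/J,1\})}\,dq\le\sqrt\alpha+\frac{4\sqrt{\xi'(1)}}{J}.
\]
As $J$ is arbitrary, the theorem follows.
\end{proof}

\appendix

\section{Appendix}

\subsection{Hermite Polynomials}
\label{appendix:hermite}

Let $H_j$ be the orthonormal Hermite polynomials and let $s$ be a standard Gaussian vector. The normalized Wick powers of $\dualp{v,s}$ are
\[
  H_j[v]:=\|v\|^jH_j(\dualp{v,s}/\|v\|),
\]
with $H_0[v]=1$ and $H_j[0]=0$ for $j\ge1$, see e.g.\ \cite{Janson1997}. Their generating function is
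\[
  \sum_jH_j[v]/\sqrt{j!}=\exp\big(\dualp{v,s}-\|v\|^2/2\big).
\]
It yields $\dualp{H_j[v],H_{j'}[v']}=\delta_{jj'}\dualp{v,v'}^j$ and the addition formula
\begin{equation}
  H_p[v+v']=\sum_{j=0}^p\binom pj^{1/2}H_{p-j}[v]\,H_j[v'], \qquad v\perp v'.
  \label{eq:addition}
\end{equation}
For $v,v'$ in the unit ball, we also obtain
\[
  \|H_p[v]-H_p[v']\|=\|v^{\otimes p}-v'^{\otimes p}\|\le\min\{2,p\|v-v'\|\}.
\]

\subsection{Gaussian Maxima}
\label{appendix:maxima}

We use the following standard facts, see e.g.\ \cite{BoucheronLugosiMassart2013}. The maximum of $K$ jointly Gaussian variables with mean zero and variance one has variance at most one and mean at most $\sqrt{2\log K}$. For independent variables the mean is at least $\sqrt{2\log K}-C$. By Slepian's inequality, the mean does not decrease if the covariances are lowered while the variances are kept.

\begin{proof}[Proof of Lemma \ref{lemma:best}]
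Only the upper bound for the mean needs an argument. Let
\[
  \phi_l:=\sum_{p:\ p_l>0}\frac{\hat F(p)^2}{|\supp p|}.
\]
These numbers sum to one, and they are equal by symmetry. If two combinations agree exactly on the blocks in $B$, then by \eqref{eq:phi-p} their losses have covariance
\[
  \sum_{\supp p\subset B}\hat F(p)^2\le\sum_{l\in B}\phi_l=\frac{|B|}{\theta}.
\]
The right hand side is the covariance for $F=\theta^{-1/2}\sum_lh_l$. In that case the blocks decouple, and the expected minimum is at most $-\sqrt\theta(\sqrt{2\log r}-C)$. Slepian's inequality completes the proof.
\end{proof}

\end{document}
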